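# Dictionary Selection with Optimal Reconstruction Error Guarantees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dictionary selection asks for $n$ columns, out of a candidate set of coherence $\mu$, that represent a collection of signals well with $k$ columns per signal. Cevher and Krause showed that a greedy algorithm attains a $1-1/e$ fraction of the optimal variance reduction, less an additive $O(k\mu)$. They left guarantees for the reconstruction error as an open problem, which we solve. When $k\mu$ is below an absolute constant, we find in deterministic polynomial time a dictionary with at most $1+1/e$ times the optimal error and at least $1-1/e$ times the optimal variance reduction. Neither bound has an additive term, neither $n$ nor $k$ is enlarged, and both constants are optimal unless P = NP. More generally, whenever $\rho=(2k-1)\mu<1$, we approximate the error within a factor $O(1/(1-\rho))$. This order is optimal for every $k\ge2$, and at $\rho=1$ every finite factor is NP-hard to achieve.**

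## I. Introduction

A sparse representation is useful to the extent that its residual is small. In *dictionary selection* [1], [2], one picks $n$ columns from a finite candidate set so that each training signal is close to a combination of $k$ of them. A dictionary can be scored by the energy $F$ that it explains or by the energy $E$ that it misses. The two scores have the same optimizers, but they lead to very different approximation problems.

For the *variance reduction* $F$, the main guarantee of Cevher and Krause [1, Theorem 3] is
$$F(\mathcal D)\ge(1-1/e)F^*-(2-1/e)k\mu. \tag{1}$$
Das and Kempe [3] obtained a multiplicative bound, in which $1-1/e$ is scaled by a submodularity ratio over a sparse eigenvalue. Fujii and Soma [4] proved the ratio $\kappa^{-2}(1-e^{-\kappa})$, where $\kappa$ is a restricted condition number, for their Replacement OMP and for the Replacement Greedy algorithm of [5]. These bounds say little when the data are compressible. If the best dictionary misses 1% of the energy, each of them allows the output to miss 37%.

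For the *reconstruction error* $E$, relative guarantees are classical for a single signal [6], [7]. Boutsidis, Liberty and Sviridenko [8] treat signals that share one support, using extra columns. In dictionary learning, Bhaskara and Tai [9] obtain additive error after enlarging both $n$ and $k$, and Dexter et al. [10] give an approximation scheme for dictionaries of fixed size. For dictionary selection, the question is posed as open in [1, Section IV]. We know of no earlier multiplicative guarantee for it.

In this paper, we expand the error around a sparse code of each signal, whereas the modular approximation of [1] expands it around zero. The price of coherence then scales with the residual, and we show that it fits inside the slack of a rounding inequality. Our contributions are the following.

1) If $k\mu\le1/320$, we replace (1) by
$$F^*-F(\mathcal D)=E(\mathcal D)-E^*\le\tfrac1e\min\{F^*,E^*\}.$$
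In the example above, the output misses at most 1.37% of the energy.
2) We obtain the error ratio $O(1/(1-\rho))$ throughout the range $\rho=(2k-1)\mu<1$, in which coherence guarantees unique $k$-sparse representations [11]. We also obtain a constant ratio under the restricted isometry property.
3) We prove that the constant $1+1/e$, the order $1/(1-\rho)$ and the threshold $\rho=1$ are all optimal unless P = NP.

Several of our tools are borrowed. The linear relaxation and its Poisson analysis come from Barman et al. [12], and pipage rounding from [13]. Charging the loss $1/e$ only to the nonlinear part of an objective is in the spirit of [14]. Our local search is a variant of OMP with replacement [15]. Section V combines the separable majorizer behind iterative thresholding [16] with a variant of the semidefinite sparsity constraint of [17]. It follows the sum-of-squares practice of turning a uniqueness proof into an estimator [18].

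Section II states the problem and shows that the known greedy algorithms have no finite error ratio. Section III develops the rounding bounds and the new modular approximation. Section IV proves the main theorem. Section V treats larger coherence, Section VI gives the lower bounds, and Section VII concludes.

## II. The dictionary selection problem

We are given unit columns $\Phi=[\phi_1,\dots,\phi_N]$ indexed by $\mathcal V$, signals $y_1,\dots,y_m$ of norm at most one, and positive integers $k,n\le N$. Let $G=\Phi^T\Phi$ and $\mu=\max_{i\ne j}|G_{ij}|$. Unmarked norms are Euclidean. Every vector $h$ satisfies
$$\big|h^TGh-\|h\|^2\big|\le\mu\big(\|h\|_1^2-\|h\|^2\big). \tag{2}$$
We write $h_A$ for $h$ with its entries outside $A$ set to zero, and $w(A)=\sum_{v\in A}w_v$.

**Objectives:** Define
$$L_s(A)=\min_{\operatorname{supp}u\subseteq A}\|y_s-\Phi u\|^2,\qquad E_s(\mathcal D)=\min_{A\subseteq\mathcal D,\ |A|\le k}L_s(A),$$
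$$E(\mathcal D)=\frac1m\sum_sE_s(\mathcal D),\qquad F(\mathcal D)=E(\emptyset)-E(\mathcal D).$$
Let $\mathcal D^*$ minimize $E$ subject to $|\mathcal D|\le n$, and put $E^*=E(\mathcal D^*)$ and $F^*=F(\mathcal D^*)$. By monotonicity, we may take $|\mathcal D^*|=n$, and $E(\mathcal V)\le E^*$.

As in [3], the input consists of the inner products among columns and signals. We take these to be rational. Each $L_s(A)$ then has polynomial bit length. In particular, nonzero values of $E(\mathcal D)$ and of $|L_s(A)-L_s(A')|$ are at least $2^{-\mathrm{poly}}$ in the input length.

**Challenges:** A relative error bound faces two obstacles. (**C1**) The optimum $E^*$ may be far smaller than $k\mu$, so a surrogate objective must be accurate on the scale of the residual. (**C2**) Giving up a fixed fraction of the explained energy is unaffordable, and even one wrong column can be too many.

*Proposition 1:* For every $k\ge1$ and $0<\mu<1$, there is an instance of coherence $\mu$ with $E^*=0$ on which SDS$_{MA}$, SDS$_{OMP}$ [1], Replacement Greedy and Replacement OMP [4] all have positive error.

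*Proof:* Choose $n\ge k$ with $n\mu^2>1+(n-1)\mu^4$. For orthonormal $e_0,\dots,e_n$, put $\phi_0=e_0$ and $y_i=\phi_i=\mu e_0+\sqrt{1-\mu^2}\,e_i$ for $1\le i\le n$. Then $E^*=0$. Each algorithm first selects the column maximizing $\sum_s\langle\phi_v,y_s\rangle^2$, which is $\phi_0$, and never removes it from the dictionary. Some $\phi_i$ with $i\ge1$ is therefore omitted. By linear independence, $y_i$ has positive error. ∎

## III. Submodularity in the reconstruction error

We first address **C2** for modular weights. We then construct weights that address **C1**, and finally bound the two losses together.

**Rounding by level sets:** For weights $w\in\mathbb R_{\ge0}^{\mathcal V}$, let $f_w(\mathcal D)=\max_{A\subseteq\mathcal D,|A|\le k}w(A)$. Put $S_t=\{v:w_v>t\}$ and $j_t=\max\{|S_t|-k,0\}$. All integrals below are over $t\ge0$. We have
$$f_w(\mathcal D)=\int\min\{k,|\mathcal D\cap S_t|\}\,dt.$$
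Thus $f_w$ is submodular, and it has the concave piecewise linear extension
$$\bar f_w(p)=\int\min\{k,p(S_t)\}\,dt.$$

Let $\mathcal P=\{p\in[0,1]^{\mathcal V}:p(\mathcal V)=n\}$, and let the random set $R_p$ contain each $v$ independently with probability $p_v$. For a submodular $f$ and $p\in\mathcal P$, *pipage rounding* [12], [13] finds a set $\mathcal D$ with $|\mathcal D|=n$ and $f(\mathcal D)\ge\mathbb Ef(R_p)$. It runs in deterministic polynomial time whenever these expectations can be computed in polynomial time. For $f_w$ they can, because dynamic programming gives the distribution of $|R_p\cap S_t|$.

Let $\beta_i=i^ie^{-i}/i!$. This sequence is decreasing, with $\beta_1=1/e$ and $\beta_2=2/e^2$. Define
$$\gamma(0)=0,\qquad\gamma(1)=\Big(\frac k{k+1}\Big)^{k+1},\qquad\gamma(j)=i\beta_i\ \text{ with }i=\min\{j,k\}\quad(j\ge2),$$
and let $\Gamma(w)=\int\gamma(j_t)\,dt$. Note that $\gamma(j)\le\min\{j,k\}/e$.

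*Lemma 1:* For every $p\in[0,1]^{\mathcal V}$,
$$\bar f_w(p)-\mathbb Ef_w(R_p)\le\min\{\beta_k\bar f_w(p),\ \Gamma(w)\}.$$

*Proof:* If $Z$ is a sum of independent Bernoulli variables and $i\ge1$ is an integer, then [12, Section 2]
$$\mathbb E\min\{i,Z\}\ge(1-\beta_i)\min\{i,\mathbb EZ\}. \tag{3}$$
Fix a level $t$, and let $Z=|R_p\cap S_t|$ and $j=j_t$. The loss at this level is $\min\{k,\mathbb EZ\}-\mathbb E\min\{k,Z\}$. By (3), it is at most $\beta_k\min\{k,\mathbb EZ\}\le k\beta_k$. Integration gives the first bound.

If $j=0$, the loss is zero. Otherwise let $Z'=k+j-Z$ count the *omitted* columns of $S_t$. Since $\min\{k,Z\}=Z-j+\min\{j,Z'\}$, the loss equals $\min\{j,\mathbb EZ'\}-\mathbb E\min\{j,Z'\}$. By (3), this is at most $j\beta_j$.

For $j=1$, put $\lambda=\mathbb EZ'$. The AM–GM inequality bounds the loss by
$$\min\{1,\lambda\}-1+\Big(1-\frac{\lambda}{k+1}\Big)^{k+1}.$$
This expression increases on $[0,1]$ and decreases on $[1,k+1]$, so it is at most $\gamma(1)$. Hence the loss is at most $\gamma(j)$ in every case. ∎

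The quantity $\Gamma(w)$ does not depend on the $k$ largest weights. This is what allows us to charge it to the residual.

**A modular approximation around a sparse code:** For the rest of this section, assume $\mu\le\mu_0:=1/(320k)$. We fix one signal and drop the index $s$. For a set $T$ of $k$ columns, let $x$ be the least squares coefficient vector supported on $T$. Put $r=y-\Phi x$ and $g=\Phi^Tr$, so that $g_T=0$.

*Lemma 2:* In polynomial time we can find $T$ such that
$$\max_v|g_v|\le(1+2\mu_0)\min_{i\in T}|x_i|. \tag{4}$$

*Proof:* Start with any $T$. While (4) fails, replace the minimizing $i$ by the maximizing $v$ and refit. Even before refitting, setting coefficient $i$ to zero and coefficient $v$ to $g_v$ lowers the error by at least
$$g_v^2-x_i^2-2\mu_0|g_vx_i|\ge\frac{2\mu_0}{(1+2\mu_0)^2}\,g_v^2\ge\mu_0g_v^2>0.$$

Let $x+h$ be a best $k$-sparse coefficient vector. Then $h$ has at most $k$ nonzero entries outside $T$, and (2) gives $h^TGh\ge\|h\|^2/2$. Hence
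$$L(T)-\min_{|A|\le k}L(A)=2\langle g,h\rangle-h^TGh\le2\sqrt k\,|g_v|\|h\|-\tfrac12\|h\|^2\le2kg_v^2.$$
Each exchange therefore multiplies this gap by at most $1-\mu_0/(2k)$. The gap starts at most at one, is at least $2^{-\mathrm{poly}}$ when positive, and admits no exchange when zero. ∎

Fix such a $T$, and define
$$z=x+\frac g{1+2\mu_0},\qquad w_v=z_v^2,\qquad\ell(A)=\|z_A\|_1,\qquad Q(A)=\|r\|^2+w(T)-w(A).$$
By (4), $T$ consists of $k$ heaviest columns for $w$. The modular function $Q$ is our approximation of $L$.

*Lemma 3:* If $|A|\le k$ and $P=T\setminus A$, then
$$Q(A)-4.05\mu_0\big(w(P)+\ell(P)^2\big)\le L(A)\le Q(A)+4\mu_0\ell(P)^2. \tag{5}$$
Moreover, every $B\subseteq\mathcal V\setminus T$ satisfies
$$\|r\|^2\ge w(B)-\mu_0\ell(B)^2. \tag{6}$$

*Proof:* Let $P'=A\setminus T$. Since $|P'|\le|P|$ and $T$ is heaviest, we have $w(P')\le w(P)$ and $\ell(P')\le\ell(P)$.

For $u$ supported on $A$, put $h=u-x$ and $\Delta=h_A-g_A$. Then $h=-z_P+g_{P'}+\Delta$. Expanding $\|r-\Phi h\|^2$ and using (2) gives
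$$\Big|\,\|y-\Phi u\|^2-\big(\|r\|^2+w(P)-(1+2\mu_0)^2w(P')+\|\Delta\|^2\big)\Big|\le\mu_0\|h\|_1^2. \tag{7}$$
For $u=z_A$, we have $\|\Delta\|^2=4\mu_0^2w(P')$ and $\|h\|_1\le2\ell(P)$. This proves the upper bound in (5).

For general $u$, we have $\|h\|_1\le2(1+\mu_0)\ell(P)+\sqrt k\|\Delta\|$. The inequality $(a+b)^2\le a^2/(1-k\mu_0)+b^2/(k\mu_0)$ yields
$$\mu_0\|h\|_1^2\le\frac{4\mu_0(1+\mu_0)^2}{1-k\mu_0}\ell(P)^2+\|\Delta\|^2\le4.05\mu_0\ell(P)^2+\|\Delta\|^2.$$
Also $(1+2\mu_0)^2-1\le4.05\mu_0$. Substituting both estimates in (7) proves the lower bound.

Finally, (6) follows from $0\le\|r-\Phi z_B\|^2\le\|r\|^2-2w(B)+w(B)+\mu_0\ell(B)^2$. ∎

**Paying for coherence with rounding slack:** Rounding loses nearly a fraction $1/e$ only at levels that contribute a single column to the residual. At such a level the slack is of order $1/k$, and coherence costs only $O(\mu_0)$. At other levels coherence costs $O(k\mu_0)$ per column, but the slack per column is a constant. The next lemma makes this precise.

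*Lemma 4:* If $|A|\le k$ and $P=T\setminus A$, then
$$Q(A)+4\mu_0\big(w(P)+\ell(P)^2\big)+\Gamma(w)\le(1+1/e)L(A). \tag{8}$$

*Proof:* Let $B$ consist of the $k+1$ heaviest columns outside $T$, or all of them if there are fewer. Since $T$ is heaviest, $|S_t\setminus T|=j_t$. Put
$$a_t=|P\cap S_t|,\qquad b_t=|B\cap S_t|=\min\{j_t,k+1\},\qquad c_t=\max\{a_t,b_t\}.$$
Let $P'=A\setminus T$. If $P'$ meets $S_t$, then $T\subseteq S_t$, and so $a_t=|P|\ge|P'|$. Thus $|P'\cap S_t|\le\min\{a_t,b_t\}$ at every level, and
$$w(B)+w(P)-w(P')\ge C:=\int c_t\,dt. \tag{9}$$

Define $\psi(0)=0$ and $\psi(c)=1+k(c-1)$ for integers $c\ge1$, so that $c\le\psi(c)\le kc$. Let $\Psi=\int\psi(c_t)\,dt$. If a nonempty set $K$ has at most $k+1$ columns and largest weight $\omega$, then Cauchy–Schwarz gives
$$\ell(K)^2\le2\omega+2k\big(w(K)-\omega\big)=2\int\psi(|K\cap S_t|)\,dt.$$
Consequently $\ell(B)^2\le2\Psi$ and $w(P)+\ell(P)^2\le3\Psi$. Now (5), (6) and (9) give
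$$L(A)\ge C-14.15\mu_0\Psi.$$
By (5) again, the left side of (8) is at most $L(A)+24.15\mu_0\Psi+\Gamma(w)$. Since $24.15+14.15/e<30$ and $30\mu_0=3/(32k)$, it suffices to prove that for every $t$,
$$\gamma(j_t)+\frac3{32k}\psi(c_t)\le\frac{c_t}e. \tag{10}$$

If $c_t=0$, both sides vanish.

If $c_t=1$, then $j_t\le1$. For $k=1$, (10) follows from $1/4+3/32<1/e$. For $k\ge2$, it follows from
$$\gamma(1)\le\exp\Big(-1-\frac1{2k+2}\Big)\le\frac1e-\frac1{e(2k+3)}$$
and $e(2k+3)\le3.5ek<32k/3$.

If $c_t\ge2$, put $i=\min\{j_t,k\}\le c_t$. When $i\le1$, we have $\gamma(j_t)\le1/e\le2\beta_2$. When $i\ge2$, we have $\gamma(j_t)=i\beta_i\le i\beta_2$. In both cases $\gamma(j_t)\le\beta_2c_t$. Then (10) follows from $\psi(c_t)\le kc_t$ and $2/e^2+3/32<0.365<1/e$. ∎

## IV. Sparsifying dictionary selection

Our algorithm, SDS$_R$, rounds two relaxations and keeps the better result. The first uses the weights of [1] and controls the variance reduction. The second uses the objects $T_s,r_s,z_s,w_s,\ell_s,Q_s$ of Section III and controls the error. For the second, define
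$$\widehat E(\mathcal D)=\frac1m\sum_s\Big[\|r_s\|^2+w_s(T_s)-f_{w_s}(\mathcal D)+4\mu_0\ell_s(T_s\setminus\mathcal D)^2\Big],$$
$$\bar E(p)=\frac1m\sum_s\Big[\|r_s\|^2+w_s(T_s)-\bar f_{w_s}(p)+4\mu_0\pi_s(p)\Big],$$
where
$$\pi_s(p)=\Big(\sum_{v\in T_s}(1-p_v)|z_{s,v}|\Big)^2+\sum_{v\in T_s}(1-p_v)w_{s,v}.$$

> **Algorithm 1: SDS$_R$**
>
> **Input:** columns $\Phi$, signals $y_s$, sparsity $k$, dictionary size $n$.
>
> **Output:** a dictionary and a $k$-sparse code for each signal.
>
> 1. Put $w^\circ_{s,v}=\langle\phi_v,y_s\rangle^2$. Maximize $\sum_s\bar f_{w_s^\circ}$ over $\mathcal P$. Apply pipage rounding for $\sum_sf_{w^\circ_s}$ to obtain $\mathcal D_1$.
> 2. If $k\mu\le1/320$, run Lemma 2 on each signal and minimize $\bar E$ over $\mathcal P$. Apply pipage rounding for $-\widehat E$ to obtain $\mathcal D_2$.
> 3. In each dictionary, fit each signal by least squares on its $\min\{k,n\}$ heaviest columns. Use $w_s^\circ$ in $\mathcal D_1$. Use $w_s$ in $\mathcal D_2$, breaking ties in favor of $T_s$.
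> 4. Return the dictionary whose codes have the smaller total error.

*Theorem 1:* SDS$_R$ runs in deterministic polynomial time and returns a dictionary $\mathcal D$ of size $n$. If $k\mu\le1/320$, then
$$E(\mathcal D)\le(1+1/e)E^*\qquad\text{and}\qquad F(\mathcal D)\ge(1-1/e)F^*.$$
For every $\mu$, the output also satisfies (1).

*Proof:* We prove each bound for the explicit codes of one of the two dictionaries. Step 4 then preserves all the bounds.

*Running time.* After adding one variable for each level set, minimizing $\bar E$ is a rational convex quadratic program, which is solvable exactly in polynomial time. The term $\ell_s(T_s\setminus\mathcal D)^2$ is a quadratic in the indicator of $\mathcal D$ with nonnegative mixed coefficients. It is therefore supermodular, and its expectation has a closed form. So $-\widehat E$ is submodular and pipage rounding applies. Step 1 needs only a linear program.

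*Reconstruction error.* The support $A$ chosen for signal $s$ in $\mathcal D_2$ satisfies $w_s(A)=f_{w_s}(\mathcal D_2)$ and $T_s\setminus A=T_s\setminus\mathcal D_2$. By (5), the codes have average error at most $\widehat E(\mathcal D_2)$.

Let $p$ minimize $\bar E$. By independence, $\mathbb E\,\ell_s(T_s\setminus R_p)^2\le\pi_s(p)$. Pipage rounding and Lemma 1 give
$$\widehat E(\mathcal D_2)\le\mathbb E\widehat E(R_p)\le\bar E(p)+\frac1m\sum_s\Gamma(w_s)\le\bar E(\mathbf 1_{\mathcal D^*})+\frac1m\sum_s\Gamma(w_s).$$
Let $A_s\subseteq\mathcal D^*$ be an optimal support for signal $s$, and let $P_s=T_s\setminus A_s$. Then $f_{w_s}(\mathcal D^*)\ge w_s(A_s)$ and $T_s\setminus\mathcal D^*\subseteq P_s$. Hence Lemma 4 gives
$$\widehat E(\mathcal D_2)\le\frac1m\sum_s\Big[Q_s(A_s)+4\mu_0\big(w_s(P_s)+\ell_s(P_s)^2\big)+\Gamma(w_s)\Big]\le(1+1/e)E^*.$$

*Variance reduction.* This part combines the eigenvalue comparison of [3] with the rounding of [12]. Put $\eta=(k-1)\mu$. If $\eta\ge1$, then (1) is trivial, so assume $\eta<1$. For $|A|\le k$, the Gram matrix of $A$ has its eigenvalues in $[1-\eta,1+\eta]$ by (2). Therefore
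$$(1-\eta)\big(L_s(\emptyset)-L_s(A)\big)\le w_s^\circ(A)\le(1+\eta)\big(L_s(\emptyset)-L_s(A)\big).$$
By the first bound of Lemma 1, the codes in $\mathcal D_1$ achieve variance reduction at least
$$(1-\beta_k)\frac{1-\eta}{1+\eta}F^*.$$
Since $F^*\le1$, this is at least $(1-1/e)F^*-2(1-1/e)\eta$, which implies (1). For $k=1$ the factor equals $1-1/e$. For $k\ge2$ and $\eta\le1/15$, it is at least $\frac78(1-2/e^2)>1-1/e$. ∎

## V. Dictionary selection up to the uniqueness threshold

We now allow any coherence with $\rho=(2k-1)\mu<1$. The same argument covers restricted isometries. Recall that $\delta_{3k}$ is the least $\delta$ such that $|h^TGh-\|h\|^2|\le\delta\|h\|^2$ for all $3k$-sparse $h$.

*Theorem 2:* Suppose that one of the following holds:

- (a) $\rho<1$, and $\theta=12\rho/(1-\rho)$.
- (b) $\delta_{3k}\le\delta$ for a fixed rational $\delta<1/\sqrt3$, and $\theta=10\delta/(1-\sqrt3\delta)^2$.

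Then for every $\varepsilon>0$, in deterministic time polynomial in the input length and $\log(1/\varepsilon)$, we can find a dictionary $\mathcal D$ of size $n$ with
$$E(\mathcal D)\le(1+\theta)\Big(E^*+\frac1eE(\mathcal V)\Big)+\varepsilon. \tag{11}$$

Recall that $E(\mathcal V)\le E^*$ and that nonzero errors are at least $2^{-\mathrm{poly}}$. A sufficiently small $\varepsilon$ therefore gives a purely multiplicative ratio arbitrarily close to $(1+\theta)(1+1/e)$, even when $E^*=0$.

The proof uses two lemmas. The first reduces the theorem to finding a modular upper bound for each signal.

*Lemma 5:* Suppose we are given numbers $U_s$ and nonnegative weights $w_s$ such that
$$\begin{aligned}U_s-w_s(A)&\ge L_s(A)&&\text{for }|A|\le2k,\\U_s-w_s(A)&\le(1+\theta)L_s(A)+\varepsilon/2&&\text{for }|A|\le k.\end{aligned} \tag{12}$$
Then maximizing $\sum_s\bar f_{w_s}$ over $\mathcal P$ and applying pipage rounding yields (11).

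*Proof:* By (12) and Lemma 1,
$$E(\mathcal D)\le\frac1m\sum_s\big[U_s-f_{w_s}(\mathcal D^*)+\Gamma(w_s)\big]\le(1+\theta)E^*+\frac\varepsilon2+\frac1m\sum_s\Gamma(w_s).$$
Let $T$ be the $k$ heaviest columns for $w_s$, and let $B$ be the next $k$, or all that remain. The first line of (12) gives $U_s-w_s(T\cup B)\ge0$. Therefore
$$e\,\Gamma(w_s)\le\int\min\{j_t,k\}\,dt=w_s(B)\le U_s-w_s(T)\le(1+\theta)E_s(\mathcal V)+\varepsilon/2.\qquad∎$$

**Relaxed sparse codes:** Call $(x,X)$ a *relaxed code* if, for some symmetric matrix $Y$,
$$X\succeq xx^T,\qquad|X_{ij}|\le Y_{ij}\ \ \text{for all }i,j,\qquad Y\preceq k\operatorname{Diag}(X),\qquad\operatorname{tr}X\le2.$$
Here $\operatorname{Diag}(X)$ is the diagonal part of $X$. Every $k$-sparse $u$ with $\|u\|^2\le2$ gives the relaxed code $(u,uu^T)$, with $Y_{ij}=|u_iu_j|$.

Let $\xi$ be any random vector with mean $x$ and second moment matrix $X$. Define
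$$H(u)=\mathbb E(\xi-u)(\xi-u)^T=X-xu^T-ux^T+uu^T.$$

*Lemma 6:* For every relaxed code and every $q$-sparse $u$,
$$|\langle G-I,H(u)\rangle|\le(k+q-1)\mu\operatorname{tr}H(u).$$

*Proof:* Write $H=H(u)\succeq0$ and $S=\operatorname{supp}u$. Put $a=\sum_{i\in S}H_{ii}$ and $b=\sum_{i\notin S}H_{ii}$. We bound the sum of the absolute entries of $H$ block by block.

On $S\times S$ the sum is at most $(\sum_{i\in S}\sqrt{H_{ii}})^2\le qa$. On $S^c\times S^c$ the matrix $H$ agrees with $X$, so the sum is at most $\mathbf 1_{S^c}^TY\mathbf 1_{S^c}\le kb$. For each $i\in S$, a suitable sign vector $\sigma$ supported on $S^c$ gives
$$\sum_{j\notin S}|H_{ij}|=(H\sigma)_i\le\sqrt{H_{ii}\,\sigma^TH\sigma}\le\sqrt{H_{ii}\,kb}.$$
Altogether,
$$\sum_{i,j}|H_{ij}|\le(\sqrt{qa}+\sqrt{kb})^2\le(q+k)\operatorname{tr}H.$$
Removing the diagonal proves the claim. ∎

*Proof of Theorem 2:* Fix a signal $y=y_s$. For a pair $(x,X)$ and a number $\Lambda>0$, define
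$$U(u)=\|y-\Phi u\|^2+\langle\Lambda I-G,H(u)\rangle.$$
Expanding gives
$$U(u)=U(0)+\Lambda\big(\|u\|^2-2\langle u,z\rangle\big),\qquad z=x+\Phi^T(y-\Phi x)/\Lambda.$$
Put $U_s=U(0)$ and $w_{s,v}=\Lambda z_v^2$. The minimum of $U$ over vectors supported on $A$ is then $U_s-w_s(A)$. It remains to choose $x$, $X$ and $\Lambda$ so that (12) holds.

*Case (a).* A best $k$-sparse code has squared norm at most $1/(1-(k-1)\mu)\le2$, so it gives a relaxed code. For any $\varepsilon'>0$, we can therefore compute a relaxed code with
$$\mathbb E\|y-\Phi\xi\|^2=\|y\|^2-2y^T\Phi x+\langle G,X\rangle\le E_s(\mathcal V)+\varepsilon'.$$
For $k=1$ this is done by enumeration. For $k\ge2$ it is a semidefinite program with a bounded feasible set and the strictly feasible point $x=0$, $X=I/N$, $Y=I/N+\mathbf 1\mathbf 1^T/(2N^2)$. The ellipsoid method finds a feasible $\varepsilon'$-optimal point in time polynomial in the input length and $\log(1/\varepsilon')$ [19].

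Take $\Lambda=1+(3k-1)\mu$. Lemma 6 with $q=2k$ shows that $U(u)\ge\|y-\Phi u\|^2$ for all $2k$-sparse $u$. This gives the first line of (12).

For $k$-sparse $u$, Lemma 6 with $q=k$ gives
$$(1-\rho)\operatorname{tr}H(u)\le\langle G,H(u)\rangle=\mathbb E\|\Phi(\xi-u)\|^2\le4\|y-\Phi u\|^2+2\varepsilon'.$$
Using Lemma 6 once more, together with $(5k-2)\mu\le3\rho$, we obtain
$$\langle\Lambda I-G,H(u)\rangle\le(5k-2)\mu\operatorname{tr}H(u)\le\theta\big(\|y-\Phi u\|^2+\varepsilon'/2\big).$$
Choosing $\varepsilon'=\varepsilon/(1+\theta)$ gives the second line of (12).

*Case (b).* By [20, Theorem 6.18], the $i$th iterate $x$ of iterative hard thresholding, started at zero, is $k$-sparse and satisfies
$$\|x-u\|\le(\sqrt3\delta)^i\|u\|+\frac{2.18}{1-\sqrt3\delta}\|y-\Phi u\|$$
for every $k$-sparse $u$. Take $X=xx^T$ and $\Lambda=1+\delta$. For $2k$-sparse $u$, the definition of $\delta_{3k}$ gives
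$$0\le U(u)-\|y-\Phi u\|^2\le2\delta\|x-u\|^2.$$
The first line of (12) follows. For the second, let $u$ be the least squares code on $A$, so that $\|u\|^2\le1/(1-\delta)$. Apply $(a+b)^2\le21a^2+1.05b^2$ and $2\cdot1.05\cdot2.18^2<10$, and take $i=O(\log(1/\varepsilon))$.

In both cases, Lemma 5 completes the proof. ∎

## VI. Optimality of the guarantees

The factor $1-1/e$ for variance reduction cannot be improved unless P = NP, because the orthonormal case with $k=1$ contains maximum coverage [21]. We now prove the corresponding statements for the error.

*Theorem 3:* There is an absolute constant $c>0$ such that the following problems are NP-hard.

- (i) For any fixed $\varepsilon>0$: approximating $E^*$ within $1+1/e-\varepsilon$, with orthonormal columns and $k$ part of the input.
- (ii) For any fixed $k\ge2$ and rational $\mu$ with $1-c\le\rho<1$: approximating $E^*$ within $c/(1-\rho)$ at coherence $\mu$.
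- (iii) For any fixed $k\ge2$: deciding whether $E^*=0$ at coherence $\mu=1/(2k-1)$.

In both reductions we ignore the normalization $\|y_s\|\le1$, which a common rescaling restores.

*Proof of (i):* Feige's construction for maximum coverage [21, Section 5] produces a universe of $m$ elements, an integer $\tau$, and a family of sets that all have size $m/\tau$. For any fixed $\varepsilon>0$, it is NP-hard to distinguish the following two cases:

- Some $\tau$ of the sets partition the universe.
- Every $\tau$ of the sets leave more than $(1/e-\varepsilon)m$ elements uncovered.

Let element $s$ lie in $d_s$ sets. We may assume $d_s\ge1$. Put $k=\max_sd_s$. Take orthonormal columns, one for each set and $k+1-\min_sd_s$ more for padding. The signal $y_s$ has coefficient $1$ on each set containing $s$, and coefficient $2m$ on the first $k+1-d_s$ padding columns. Let $n=N-\tau$.

Consider a dictionary that omits exactly $\tau$ columns. If it omits a padding column, its total error exceeds $2m$. Otherwise, let $o_s$ count the omitted sets that contain $s$. Since $y_s$ has exactly $k+1$ nonzero coefficients, its error is $\max\{1,o_s\}$. The equal set sizes give $\sum_so_s=m$. Hence the total error is $m$ plus the number of elements that the omitted sets leave uncovered.

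Thus $E^*=1$ in the first case, and $E^*>1+1/e-\varepsilon$ in the second. ∎

*Proof of (ii) and (iii):* Assume $1/2\le\rho\le1$. We reduce from vertex cover in triangle-free graphs with $m$ edges and maximum degree three. For some absolute $\zeta\in(0,1)$, it is NP-hard to distinguish cover number at most $\tau$ from cover number at least $\tau+\zeta m$. This follows from the APX-hardness of the cubic case [22] by subdividing each edge twice, which adds exactly one to the cover number per original edge.

*Construction.* Put
$$q=\lfloor k/2\rfloor,\qquad\lambda=1-(2q-1)\mu\ge k\mu,\qquad\kappa=\mu/\lambda\le1/k.$$
Each vertex $v$ receives a set $C_v$ of $q$ unit columns. Two distinct columns have inner product $-\mu$ if their vertices are equal or adjacent, and $0$ otherwise. This matrix is diagonally dominant, because $(4q-1)\mu\le1$, so such columns exist.

For an edge $s=vv'$, let $\sigma_s$ be the sum of the columns in $C_v\cup C_{v'}$. Its inner product with each of them is $\lambda$. Add $2(k-q)$ *private* columns $-\kappa\sigma_s+\nu_i$. The vectors $\nu_i$ lie in a new orthogonal space for each edge, and have Gram matrix $(1+\mu)(I-\kappa\mathbf 1\mathbf 1^T)$. This matrix is positive semidefinite, since $2(k-q)\kappa\le1$ is equivalent to $\rho\le1$.

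Split the private columns into halves $C_{s,v}$ and $C_{s,v'}$. Define the two *sides* of the edge as $S_{s,v}=C_v\cup C_{s,v}$ and $S_{s,v'}=C_{v'}\cup C_{s,v'}$. Since $\|\kappa\sigma_s\|^2=2q\kappa\mu=(1+\mu)\kappa-\mu$, their union $K_s$ consists of $2k$ unit vectors with pairwise inner products $-\mu$. Let $y_s$ be the sum of the columns of one side, and put $n=q\tau+(k-q)m$.

*Coherence.* We claim that a private column of $s$ has inner product at most $\mu/2$ in absolute value with every column outside $K_s$. Any vertex outside $s$ is adjacent to at most one endpoint of $s$, because the graph has no triangles. This gives the following bounds:

- For a column of another vertex, $\kappa q\mu\le\mu/2$.
- For a private column of an adjacent edge, $\kappa^2(q\lambda-q^2\mu)\le\kappa q\mu\le\mu/2$.
- For a private column of a disjoint edge, $2\kappa^2q^2\mu\le\mu/2$.

So the claim holds, and the coherence is $\mu$. All inner products are rational.

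*Small covers give small error.* Take $C_v$ for each $v$ in a cover of size at most $\tau$, and complete one side of every edge. This uses at most $n$ columns. The sum of all columns in $K_s$ has squared norm $2k(1-\rho)$, so either side represents $y_s$ with at most this error. Hence
$$E^*\le2k(1-\rho). \tag{13}$$

*Small error requires most of one side.* Fix an edge $s$. Let $S=S_{s,v}$ be the side that sums to $y_s$, and let $S'$ be the other side. We claim that for $|A|\le k$,
$$L_s(A)\ge d/400,\qquad\text{where }d=\min\{|S\setminus A|,|S'\setminus A|\}. \tag{14}$$

Let $u$ be the least squares code on $A$, and put $h=u-\mathbf 1_S$. Choose a set $\Omega\supseteq S\cup A$ of size $2k$. Let $\bar h$ be the mean of $|h_i|$ over $\Omega$, and let $W=\sum_{i\in\Omega}(|h_i|-\bar h)^2$. The coherence bounds above and $1+\mu\ge2k\mu\ge1/2$ give
$$\begin{aligned}L_s(A)=h^TGh&\ge(1+\mu)\|h\|^2-\mu\|h\|_1^2+\mu\|h_{C_{s,v}}\|_1\|h_{\Omega\setminus K_s}\|_1\\&\ge\frac W2+\frac1{4k}\|h_{C_{s,v}}\|_1\|h_{\Omega\setminus K_s}\|_1.\end{aligned}$$
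Put $Z=\{i\in\Omega:|h_i|<1/4\}$. There are three cases.

- If $\bar h\le1/2$, then $W\ge d/4$, because $|h_i|=1$ on $S\setminus A$.
- If $\bar h>1/2$ and $|Z|\ge d/4$, then $W\ge d/64$.
- Otherwise $|Z|<d/4\le k/4$. Since $|C_{s,v}|\ge k/2$, we get $\|h_{C_{s,v}}\|_1\ge k/16$. The set $\Omega\setminus(S\cup Z)$ has at least $k-d/4$ elements. All of them lie in $A$, so at most $k-d$ lie in $S'$. Hence $\|h_{\Omega\setminus K_s}\|_1\ge3d/16$, and $L_s(A)\ge3d/1024$.

In each case (14) holds.

*Large covers force large error.* Suppose every cover has size at least $\tau+\zeta m$, and let $|\mathcal D|\le n$. For each edge $s$, choose a side with the fewest columns missing from $\mathcal D$, and let $d_s$ be that number. The endpoints of the chosen sides form a cover. Counting the union of these sides gives
$$n+\sum_sd_s\ge q(\tau+\zeta m)+(k-q)m.$$
So $\sum_sd_s\ge q\zeta m\ge k\zeta m/3$, and (14) yields $E^*\ge k\zeta/1200$. Comparison with (13) proves (ii) with $c=\zeta/2500$, and also proves (iii). ∎

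## VII. Conclusions

The reconstruction error in dictionary selection can be approximated without enlarging the dictionary or the sparsity. Assume P ≠ NP, and consider guarantees that hold uniformly in $k$ under a bound $\rho$ on $(2k-1)\mu$. The best polynomial-time ratio is exactly $1+1/e$ for all sufficiently small $\rho$. It is $\Theta(1/(1-\rho))$ for $\rho<1$, and it is infinite at $\rho=1$.

We have not optimized the constant $1/320$, and we do not know the largest coherence at which $1+1/e$ remains achievable. The exact ratio for each fixed $k$ also remains open, as do error guarantees for the block and average sparsity models of [1]. Our algorithms solve convex programs, and it would be useful to reach the same guarantees at the cost of a greedy method.
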